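# A Maximum Principle for the Single Loop Gaussian Homotopy Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single loop Gaussian homotopy (SLGH) method takes one gradient step on a smoothed objective each time it lowers the smoothing parameter $t$. It is known to find stationary points, but its purpose is to find low ones. We bound the value it reaches, for arbitrary smooth or Lipschitz objectives. From a randomly perturbed start, SLGH with small steps obeys the maximum principle of the heat equation: it ends, up to an arbitrarily small error, below the smoothed value at which it began. If the first smoothed problem is strongly convex, the same holds with the minimum of that problem. The iterates need not stay near local minimizers, and the proof uses a volume argument instead. The guarantee holds if and only if $t^2$ is a convex function of time, so it holds for the geometric schedule and fails for the cosine schedule. We also show that the single loop can end strictly higher than the double loop, however slowly it is run, and we determine the loss sharply.

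## 1 Introduction

We study the minimization of a non-convex function $f:\mathbb R^d\to\mathbb R$ through its Gaussian smoothing
$$F(x,t)=\mathbb E_{u\sim\mathcal N(0,I_d)}[f(x+tu)],\qquad m(t)=\inf_xF(x,t).$$
A Gaussian homotopy (GH) method starts at a level $t_1$ where $F(\cdot,t_1)$ is easy to minimize and lowers $t$ to zero. The classical double loop method solves a minimization problem at each level. The SLGH method of Iwakiri, Wang, Ito and Takeda [1] takes one gradient step per level. The reason to use either is the hope of a better solution than gradient descent would find. We ask how low the output of SLGH is.

**Related research on the GH method.** The idea goes back to Blake and Zisserman [2]. Mobahi and Fisher [3] bound the final value along an idealized continuous curve of minimizers. Hazan, Levy and Shalev-Shwartz [4] prove global convergence of a double loop method for "$\sigma$-nice" functions, which have a strongly convex region at every level. For general non-convex $f$, the guarantees for single loop methods concern stationarity [1, 5]. Appendix A discusses further work and the origin of our tools.

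**Table 1.** Iterations sufficient for SLGH with the ratio rule to reach the value $m(t_1)+\epsilon B$ (Corollaries 3.2 and 4.2). Here $f$ is $L_1$-smooth, $B=dL_1t_1^2$, $Q$ is the condition number of the first smoothed problem, and $\chi$ is a normalized noise variance. Nothing beyond smoothness is assumed about the levels $t<t_1$.

| | first-order | zeroth-order |
|---|---|---|
| deterministic | $\tilde O(Q/\epsilon^2)$ | $\tilde O(Q^2d^2/\epsilon^3)$ |
| stochastic | $\tilde O(Q/\epsilon^2+Q^2\chi/\epsilon^3)$ | $\tilde O(Q^2(d^2+d\chi)/\epsilon^3)$ |

**Motivation for this work.** The design of SLGH in [1] is motivated by the maximum principle, by which the minimum of $F$ lies at $t=0$. This says nothing about the iterates. Since $\partial_tF=t\Delta_xF$, lowering $t$ *raises* $F$ wherever the Laplacian is negative. Bounding this rise step by step gives a total of $L_0\sqrt d\,t_1$ for $L_0$-Lipschitz $f$, as in [1], or $B/2$ for smooth $f$. These are also the worst-case bounds on $|F(\cdot,t_1)-f|$, and they do not improve when the schedule is slowed down.

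A double loop avoids the rise by staying at local minimizers, where the Laplacian is non-negative. SLGH need not stay near them. We shall see that it can sit near a local maximizer over a whole interval of levels, however slowly it is run.

**Contributions.**

(1) We prove that the total rise is nevertheless small with high probability. The result covers both update rules of [1]. For the ratio rule it also covers non-smooth objectives and, in expectation, stochastic and zeroth-order oracles. To our knowledge, it is the first value guarantee with vanishing error for a single loop GH method on general non-convex functions.

(2) We prove that convexity of $t^2$ in time is necessary and sufficient for this guarantee.

(3) We show that the single loop remembers earlier levels, whereas the double loop does not. If the problem is already convex with unit curvature at a level $t_c<t_1$, starting at $t_1$ can cost $t_c^2\log(t_1/t_c)$. This matches our upper bound, including the constant.

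## 2 Value of the standard Gaussian homotopy method

**Notation.** The operators $\nabla,\nabla^2,\Delta$ act on $x$. Along a sequence $(x_k,t_k)$ we write
$$F_k=F(x_k,t_k),\qquad \nabla F_k=\nabla F(x_k,t_k),\qquad a_k=\Delta F(x_k,t_k).$$
For $0<\kappa\le1/4$, a schedule is *$\kappa$-slow* if $(1-\kappa)t_k\le t_{k+1}\le t_k$ for all $k$.

**Assumption A1.** The function $f$ is bounded below by $f^*$, and one of the following holds.

(i) $\nabla f$ is $L_1$-Lipschitz. We then put $L(t)=L_1$.

(ii) $f$ is $L_0$-Lipschitz. We then put $L(t)=2L_0/t$.

In both cases $L(t)$ is non-increasing and $tL(t)$ is non-decreasing. For $t>0$, the function $F$ is smooth and satisfies the heat equation $\partial_tF=t\Delta F$. We measure errors in the unit
$$B=dL(\bar t)\,\bar t^{\,2},$$
where $\bar t=t_1$ except in case (b) of Section 3.2.

**Lemma 2.1.** *Under A1, the Hessian of $F$ in the variables $(x,\sqrt d\,t)$ has operator norm at most $L(t)$. In particular, $|\Delta F|\le dL(t)$ and $|F(x,t)-f(x)|\le dL(t)t^2$.*

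By the *double loop method* we mean any sequence in which $x_k$ is a local minimizer of $F(\cdot,t_k)$ and $F(x_{k+1},t_{k+1})\le F(x_k,t_{k+1})$. The following is a discrete form of the familiar monotonicity along a curve of minimizers (compare [3]).

**Proposition 2.2.** *Under A1, the double loop method with a $\kappa$-slow schedule satisfies $F_k\le F_j+2\kappa B$ for all $j\le k$.*

## 3 Value of the single loop Gaussian homotopy algorithm

### 3.1 Motivation

Consider the flow $\dot x=-\nabla F(x,t)$ with a prescribed schedule. Put $\theta=-t\dot t$, and let $J$ be the Jacobian determinant of the flow map. The heat equation gives $\dot F=-\|\nabla F\|^2-\theta\Delta F$. Liouville's formula gives $\dot J/J=-\Delta F$. Eliminating the Laplacian,
$$\dot F=-\|\nabla F\|^2+\theta\,\dot J/J .$$
Thus the objective can rise only where volume expands. The exchange rate $\theta$ acts as a temperature, although the flow has no noise.

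Trajectories stay in a bounded region, so few starting points have a large net expansion. Any other expansion must undo an earlier contraction. If $\theta$ is non-increasing, that contraction lowered $F$ by at least as much as the expansion raises it. The condition on $\theta$ says exactly that $t^2$ is convex in time.

### 3.2 SLGH algorithm

**Algorithm 1 (SLGH [1]).** For $k=1,\dots,T$, set
$$x_{k+1}=x_k-\beta_k\nabla F_k,\qquad t_{k+1}=\begin{cases}\gamma t_k&(\mathrm{SLGH_r}),\\ \min\{t_k-\eta\,\partial_tF(x_k,t_k),\ \gamma t_k\}&(\mathrm{SLGH_d}).\end{cases}$$

We take $\beta_k=b/L(t_k)$ with $0<b\le1/4$. Under A1(i) this is a constant step $\beta$, smaller than the step $1/L_1$ of [1]. We omit the small floor on $t_k$ used there, since $t_k$ stays positive with our parameters.

Let $\mathcal B$ be any ball, with center $x_0$ and radius $r$. We treat two cases.

**(a) Prescribed schedules.** The start $x_1$ is uniform on $\mathcal B$. The schedule is fixed in advance and $\kappa$-slow, and
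$$\theta_k=\frac{t_k^2-t_{k+1}^2}{2\beta_k}$$
is non-increasing. This includes $\mathrm{SLGH_r}$, with $\kappa=1-\gamma$. For a constant step, the condition says that $(t_k^2)$ is a convex sequence.

**(b) The derivative rule.** A1(i) holds, and we run $\mathrm{SLGH_d}$ with $\max\{1-\gamma,\eta dL_1\}\le\kappa\le 1/4$. The start $(x_1,t_1)$ is uniform on $\mathcal B\times[\bar t/2,\bar t]$. Here we put $\theta_k=(1-\gamma^2)t_k^2/(2\beta)$.

Some randomness in the start is needed. For $f(x)=L_1\sum_i\cos x_i$, a run started at the origin stays there, and $F$ rises by $dL_1(1-e^{-t_1^2/2})$. This is about $B/2$ for small $t_1$.

### 3.3 Value analysis for SLGH

Let $G$ be the supremum of $F(x_1,t_1)-f^*$ over the possible starts, and put
$$R=r+\sqrt{T(G+2B+2N)/L(\bar t)}.$$
In this section $N=0$. Proofs are in Appendix B.

**Theorem 3.1 (Maximum principle, deterministic setting).** *Suppose A1 holds, and consider case (a) or (b). Let $p\in(0,1)$ and*
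$$\Lambda=\log\frac Rr+\frac{5+\log(T/p)}d .$$
*With probability at least $1-p$, for all $1\le j<k\le T+1$,*
$$F_k\le F_j-\frac12\sum_{i=j}^{k-1}\beta_i\|\nabla F_i\|^2+M_j+B\Big(b+2\kappa+\frac{\kappa\Lambda}b\Big),\qquad M_j=\theta_j\sum_{i<j}\beta_ia_i .$$
*Moreover, $|M_j|\le(j-1)\kappa B$.*

Since $M_1=0$, the choice $b=\sqrt\kappa$ with $\kappa\le1/16$ gives
$$F(x_k,t_k)\le F(x_1,t_1)+\tilde O(\sqrt\kappa)\,B .$$
The radius $r$ and the failure probability enter only through logarithms, so the perturbation of the start may be tiny. We call $M_j$ the *memory term*. It is the current temperature times the contraction accumulated so far.

Suppose now that the first problem satisfies the Polyak–Łojasiewicz inequality
$$\|\nabla F(x,t_1)\|^2\ge2\mu\,(F(x,t_1)-m(t_1))\quad\text{for all }x,\tag{1}$$
with $0<\mu\le L(t_1)$. This holds if $F(\cdot,t_1)$ is $\mu$-strongly convex. Put $Q=L(t_1)/\mu$. Below, $\tilde O$ hides logarithms of $d$, $Q$, $\chi$, $1/\epsilon$, $1/p$, $G/B$ and $t_1/r$.

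**Corollary 3.2.** *Suppose A1 and (1) hold, and let $0<\epsilon\le1/Q$. There are $b$, $\gamma$ and $T=\tilde O(Q/\epsilon^2)$ such that, with probability at least $1-p$, $\mathrm{SLGH_r}$ started uniformly on $\mathcal B$ satisfies*
$$f(x_k)\le m(t_1)+\epsilon B\qquad\text{for all }k>T .$$

For example, let $f=g+e$, where $g$ is $\mu_0$-strongly convex and $\ell$-smooth, $\nabla e$ is Lipschitz, and $|e|\le\delta$. The smoothing of $e$ has Hessian norm at most $\delta\,\mathbb E|u_1^2-1|/t^2\le\delta/t^2$. Hence (1) holds at $t_1^2=2\delta/\mu_0$, and
$$m(t_1)\le\inf f+(2+d\ell/\mu_0)\,\delta .$$
This level does not depend on how fast $e$ oscillates. For $x^2/2+\cos\omega x$ it is at most $\inf f+3$, while local minima occur at heights of order $\omega^2$.

A point of value about $m(t_1)$ could also be found by sampling around a minimizer of $F(\cdot,t_1)$. The corollary shows that the SLGH iteration secures this value by itself.

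## 4 Stochastic and zeroth-order algorithms

**Assumption A2.** Each $\bar f(\cdot;\xi)$ is $L_1$-smooth. For all $x$, we have $\mathbb E\bar f(x;\xi)=f(x)$, $\mathbb E\nabla\bar f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla\bar f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Following [1], replace $\nabla F_k$ in $\mathrm{SLGH_r}$ by $g_k(x_k)$, where
$$g_k(x)=\nabla\bar F(x,t_k;\xi_k)\qquad\text{or}\qquad g_k(x)=\frac{\bar f(x+t_ku_k;\xi_k)-\bar f(x;\xi_k)}{t_k}\,u_k .$$
Here $\bar F$ is the smoothing of $\bar f$. The samples $\xi_k$ and $u_k\sim\mathcal N(0,I_d)$ are independent of each other and of $x_1$, which is uniform on $\mathcal B$. Put $\kappa=1-\gamma\le1/4$.

For the first-order oracle, assume $b\le1/4$ and set
$$\nu=1,\qquad q=0,\qquad N=b^2T\sigma^2/L_1 .$$
For the zeroth-order oracle, assume $b\le1/(8(d+4))$ and set
$$\nu=d+2,\qquad q=Te^{-1/(16b)},\qquad N=\frac{2(d+4)b^2T\sigma^2}{L_1}+\frac{(d+6)^3b^2L_1t_1^2}{\kappa}.$$

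**Theorem 4.1 (Maximum principle, stochastic setting).** *Suppose A1(i) and A2 hold, and now let $\Lambda=1+\log(R/r)$. For $1\le j\le T$,*
$$\mathbb EF_{T+1}\le\mathbb EF_j+(j-1)\kappa B+N+B\Big(\nu b+2\kappa+\frac{\kappa\Lambda}b+2\sqrt q\Big).$$

**Corollary 4.2.** *Suppose also that (1) holds. Let $0<\epsilon\le1/Q$ and $\chi=\sigma^2/(L_1B)$. For suitable $b$ and $\gamma$, and $T$ as in Table 1, we have $\mathbb Ef(x_{T+1})\le m(t_1)+\epsilon B$.*

## 5 Hard test functions

We now show that neither the convexity condition nor the memory term can be removed. The examples are one-dimensional and of Rastrigin type: a quadratic plus finitely many cosines. Proofs are in Appendix C.

**Theorem 5.1 (Characterization of schedules).** *Let $s:[0,1]\to[0,t_1^2]$ be $C^1$ and strictly decreasing, with $s(0)=t_1^2$ and $s(1)=0$. Run $x_{k+1}=x_k-\beta\nabla F_k$ with $t_k^2=s((k-1)/T)$.*

*(i) Suppose $s$ is convex. Let $f$ satisfy A1(i) and (1), let $\beta=b/L_1$ with $b\le1/4$, and let $x_1$ be uniform on a ball. For every $\epsilon>0$,*
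$$\lim_{T\to\infty}\mathbb P\big(f(x_{T+1})\le m(t_1)+bB+\epsilon\big)=1 .$$

*(ii) Suppose $s$ is not convex. There is $f:\mathbb R\to\mathbb R$ satisfying A1(i), with $F(\cdot,t_1)$ strongly convex, such that $x_{T+1}\to0$ as $T\to\infty$ for every $\beta\in(0,1/L_1]$ and every $x_1$. The origin is a strict local minimizer of $f$, and $f(0)\ge m(t_1)+1$.*

Thus lowering $t$ or $t^2$ linearly is safe, while any schedule with $s'(0)=0$, such as the cosine schedule, is not.

**Theorem 5.2 (Single loop versus double loop).** *Let $0<t_c<t_1$ and $0<\epsilon\le1/2$. There is $f:\mathbb R\to\mathbb R$ satisfying A1(i), with $|\partial_x^2F(x,t)-1|\le\epsilon$ for all $x$ and all $t\ge t_c$, such that the following hold.*

*(i) For every $\beta\in(0,1/L_1]$, every $x_1$, and all $\gamma$ sufficiently close to $1$, $\mathrm{SLGH_r}$ converges and*
$$\lim_kf(x_k)\ge m(t_c)+t_c^2\log(t_1/t_c)-\epsilon .$$

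*(ii) The double loop method with the same schedule satisfies $\limsup_kf(x_k)\le m(t_c)+O(1-\gamma)$.*

In the single loop run, let $j$ be the last index with $t_j\ge t_c$. As $\gamma\to1$, we have $F_j\to m(t_c)$ and $(1-\gamma^2)j\to2\log(t_1/t_c)$. So $M_j$ is asymptotically within a factor $1\pm\epsilon$ of $t_c^2\log(t_1/t_c)$. Since $b$ can be arbitrarily small, the coefficient of $M_j$ in Theorem 3.1 is optimal.

A little noise erases the memory. Take $\bar f(x;\xi)=f(x)+\langle\xi,x\rangle$, with $\xi$ uniform on the centered ball of radius $\sigma$, and use the first-order oracle. Given $x_{j-1}$, the point $x_j$ is uniform on a ball of radius $\beta\sigma$. Theorem 4.1 then applies conditionally with $j$ as the first iteration, and no memory term appears. Taking $\sigma$ small costs only a logarithm.

## 6 Summary and future work

SLGH obeys the maximum principle because the Laplacian governs both the change of the smoothed value and the change of volume. The guarantee holds exactly for convex schedules. It runs from the initial level, and from later levels only up to a sharp memory term.

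We do not know whether the rates in Table 1 are optimal, and we have not treated the derivative rule with a noisy oracle. It also remains open whether that rule, without the forced factor $\gamma$, drives $t$ to zero from almost every start for every coercive $f$.

## A Related work

**Other homotopies.** Recent methods smooth a transform of $f$, or a probability distribution built from it [6–9]. Some have global guarantees under further hypotheses. They do not analyze the iteration studied here.

**Volume arguments.** The Jacobian of gradient dynamics is used in [10, 11] to estimate marginal likelihoods and densities of states. That confined dynamics cannot expand volume on average is the idea behind the positivity of entropy production [12]. We combine this idea with the heat equation to control an objective value.

**Delayed bifurcation.** A slowly driven system can remain at an equilibrium long after it has become unstable [13, 14]. This is the mechanism in Section 5. Runge-type approximation is used in [15] to prescribe the local extrema of solutions of the heat equation, and Lemma C.1 is an elementary construction in that spirit.

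## B Proofs for Sections 2, 3 and 4

### B.1 Technical lemmas

**Proof of Lemma 2.1.** Fix $(v,\tau)\in\mathbb R^d\times\mathbb R$ and let $\phi(\lambda)=F(x+\lambda v,t+\lambda\tau)$. We must show $|\phi''(0)|\le L(t)(\|v\|^2+d\tau^2)$. We have
$$\phi'(\lambda)=\mathbb E\langle\nabla f(x+tu+\lambda(v+\tau u)),\,v+\tau u\rangle,\qquad \mathbb E\|v+\tau u\|^2=\|v\|^2+d\tau^2 .$$
Under A1(i) the bound follows at once. Under A1(ii), take the argument of $\nabla f$ as the variable of integration and differentiate again. This gives
$$\phi''(0)=t^{-1}\,\mathbb E\Big[\langle\nabla f(x+tu),v+\tau u\rangle\big(\langle u,v\rangle+\tau(\|u\|^2-d-1)\big)\Big].$$
The last factor has second moment $\|v\|^2+(2d+1)\tau^2$. Cauchy–Schwarz gives the bound with constant $\sqrt3L_0/t$. Integrating $|\partial_tF|\le d\,tL(t)$ gives the final claim. ∎

Let $(1-\kappa)t\le t'\le t$. Then $L(t')\le\frac43L(t)$ and $t(t-t')=\frac12(t^2-t'^2)+\frac12(t-t')^2$. Taylor's theorem, the heat equation and Lemma 2.1 give
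$$F(x+v,t')\le F+\langle\nabla F,v\rangle+L(t)\|v\|^2-\frac{t^2-t'^2}2\Delta F+2dL(t)(t-t')^2,\tag{2}$$
where $F$ and its derivatives on the right are evaluated at $(x,t)$.

For a $\kappa$-slow schedule, put $w_k=(t_k^2-t_{k+1}^2)/2$ and $\rho_k=2dL(t_k)(t_k-t_{k+1})^2$. We have $\theta_k\beta_k\le w_k\le t_k(t_k-t_{k+1})$ and $d\,t_kL(t_k)\le B/\bar t$. Therefore
$$\sum_k w_k|a_k|\le B,\qquad\sum_k\rho_k\le2\kappa B,\qquad\sum_k\theta_k\le\frac B{bd},\qquad\theta_1\le\frac{\kappa B}{bd}.\tag{3}$$

**Proof of Proposition 2.2.** At a local minimizer $a_k\ge0$. So (2) with $v=0$ gives $F_{k+1}\le F(x_k,t_{k+1})\le F_k+\rho_k$. Sum and use (3). ∎

For a square matrix $X$ with $\|X\|\le1/2$, the series $\log\det(I-X)=-\sum_{n\ge1}\operatorname{tr}(X^n)/n$ and the bound $|\operatorname{tr}X^n|\le2^{2-n}\|X\|_F^2$ for $n\ge2$ give
$$\log\det(I-X)\ge-\operatorname{tr}X-\|X\|_F^2 .\tag{4}$$

**Lemma B.1.** *Let $\theta_1\ge\dots\ge\theta_T\ge0$ and $\zeta,Z\ge0$. Suppose $S_k=\sum_{i\le k}(y_i+\zeta)\ge-Z$ for all $k\le T$. Then, for $1\le j<k\le T+1$,*
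$$-\sum_{i=j}^{k-1}\theta_iy_i\le\theta_j\sum_{i<j}y_i+\theta_1Z+\zeta\sum_{i\le T}\theta_i .$$

**Proof.** Summation by parts gives
$$-\sum_{i=j}^{k-1}\theta_i(y_i+\zeta)=\theta_jS_{j-1}-\sum_{i=j}^{k-2}(\theta_i-\theta_{i+1})S_i-\theta_{k-1}S_{k-1}\le\theta_jS_{j-1}+\theta_jZ .$$
Now use $(j-1)\theta_j\le\sum_{i<j}\theta_i$. ∎

### B.2 Deterministic setting

**Proof of Theorem 3.1.**

*Step 1: descent and confinement.* In case (b), $t_{k+1}=t_k\min\{1-\eta a_k,\gamma\}$, so the schedule is $\kappa$-slow there too. By (2),
$$F_{k+1}\le F_k-\tfrac12\beta_k\|\nabla F_k\|^2-w_ka_k+\rho_k .\tag{5}$$
Summing and using (3) gives $\sum_k\beta_k\|\nabla F_k\|^2\le2(G+2B)$. Also $\sum_k\beta_k\le Tb/L(\bar t)$. By Cauchy–Schwarz, $\|x_k-x_0\|\le R$ for every start and all $k\le T+1$.

We also have
$$-w_ka_k\le-\theta_k\beta_ka_k .\tag{6}$$
In case (a) this is an equality. In case (b), $w_k\ge\theta_k\beta_k$, and strict inequality requires $\eta a_k>1-\gamma$, so that $a_k>0$.

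*Step 2: the Jacobian of one step.* Write $H=\nabla^2F$. In case (a), the step $x\mapsto x-\beta_k\nabla F(x,t_k)$ is the identity minus a $b$-Lipschitz map, so it is bi-Lipschitz. By (4), its Jacobian at $x_k$ satisfies
$$\log\det(I-\beta_kH)\ge-\beta_ka_k-db^2 .$$

In case (b), use the variables $(x,z)$ with $z=\sqrt d\,t>0$. The step subtracts
$$\big(\beta\nabla F,\ \max\{\eta d\,\partial_zF,\ (1-\gamma)z\}\big).$$
By Lemma 2.1 this map has Lipschitz constant at most $b+\kappa\le1/2$, so the step is again bi-Lipschitz. Put $h=\partial_z\nabla F$. Almost everywhere, the derivative of the step is
$$\begin{pmatrix}I-\beta H&-\beta h\\0&\gamma\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}I-\beta H&-\beta h\\-\eta d\,h^\top&1-\eta d\,\partial_z^2F\end{pmatrix}.$$
Since $\|h\|,|\partial_z^2F|\le L_1$, the Schur complement of $I-\beta H$ is in both cases at least
$$1-\kappa-\frac{\kappa b}{1-b}\ge1-2\kappa\ge e^{-4\kappa}.$$

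Let $J_k$ be the Jacobian determinant of the first $k$ steps, as a function of the start. Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere. In both cases (a) and (b),
$$\log J_k\ge-\sum_{i\le k}(\beta_ia_i+db^2+4\kappa).$$

*Step 3: volume.* By injectivity and the change of variables formula, $\mathbb EJ_k$ is the volume of the image of the starting set divided by the volume of that set. Step 1 gives $\mathbb EJ_k\le2(R/r)^d$. By Markov's inequality and a union bound, with probability at least $1-p$,
$$\log J_k\le Z:=d\log(R/r)+\log(2T/p)\qquad\text{for all }k\le T .$$

*Step 4: conclusion.* On this event, apply Lemma B.1 with $y_i=\beta_ia_i$ and $\zeta=db^2+4\kappa$. The sequence $\theta_k$ is non-increasing along every run. With (3) and (6), we obtain
$$-\sum_{i=j}^{k-1}w_ia_i\le M_j+\frac{\kappa B}{bd}(Z+4)+bB\le M_j+B\Big(b+\frac{\kappa\Lambda}b\Big).$$
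Summing (5) proves the inequality. The bound on $M_j$ follows from $|\beta_ia_i|\le db$ and (3). ∎

### B.3 Stochastic setting

**Proof of Theorem 4.1.** Both oracles satisfy $\mathbb Eg_k(x)=\nabla F(x,t_k)$ and
$$\mathbb E\operatorname{div}g_k(x)=t_k^{-1}\,\mathbb E\langle\nabla f(x+t_ku),u\rangle=\Delta F(x,t_k).$$
They also satisfy $\mathbb E\|g_k(x)\|^2\le A\|\nabla F(x,t_k)\|^2+V_k$, with constants as follows. For the first-order oracle, Jensen's inequality gives $A=1$ and $V_k=\sigma^2$. For the zeroth-order oracle, [16, Theorem 4] gives
$$\mathbb E_u\|g_k(x)\|^2\le\tfrac12(d+6)^3L_1^2t_k^2+2(d+4)\|\nabla\bar f(x;\xi_k)\|^2 .$$
Since $\|\nabla f(x)-\nabla F(x,t)\|^2\le dL_1^2t^2$, we may take
$$A=4(d+4),\qquad V_k=2(d+4)\sigma^2+(d+6)^3L_1^2t_k^2 .$$
In both cases $Ab\le1/2$ and $L_1\beta^2\sum_kV_k\le N$. So (2) yields
$$\mathbb EF_{k+1}\le\mathbb EF_k-\tfrac\beta2\mathbb E\|\nabla F_k\|^2-w_k\mathbb Ea_k+\rho_k+L_1\beta^2V_k .\tag{7}$$
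Summing gives $\beta\sum_k\mathbb E\|\nabla F_k\|^2\le2(G+2B+N)$. Hence
$$\mathbb E\|x_k-x_1\|^2\le T\beta^2\sum_i\mathbb E\|g_i(x_i)\|^2\le T(G+2B+2N)/L_1,$$
and $\mathbb E\|x_k-x_0\|^2\le R^2$ for $k\le T+1$.

Next we bound the derivative of the oracle. In the first-order case, $\|Dg_k\|\le L_1$ and $\|Dg_k\|_F^2\le dL_1^2$, and we let $\mathcal G$ be the sure event. In the zeroth-order case,
$$Dg_k(x)=t_k^{-1}u_k\big(\nabla\bar f(x+t_ku_k;\xi_k)-\nabla\bar f(x;\xi_k)\big)^\top$$
has rank at most one and norm at most $L_1\|u_k\|^2$. Here we let $\mathcal G$ be the event that $b\|u_k\|^2\le1/2$ for all $k\le T$. Since $\mathbb Ee^{\|u\|^2/4}=2^{d/2}$, we have $\mathbb P(\mathcal G^c)\le T2^{d/2}e^{-1/(8b)}\le q$. In both cases,
$$\beta^2\,\mathbb E\|Dg_k(x_k)\|_F^2\le\nu db^2,\qquad\beta\,\mathbb E\big[\mathbf 1_{\mathcal G^c}|\operatorname{div}g_k(x_k)|\big]\le2db\sqrt q .\tag{8}$$

Condition on all oracle samples $\omega$, and suppose $\mathcal G$ holds. The map $x_1\mapsto x_{k+1}$ is then injective and $C^1$. Let $J_k$ be its Jacobian determinant, and let $\varphi$ be the density of $\mathcal N(x_0,R^2I_d/d)$. A change of variables gives
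$$\mathbb E[J_k\,\varphi(x_{k+1})\mid\omega]\le1/\operatorname{vol}\mathcal B\le(\sqrt d/2r)^d .$$
By Jensen's inequality,
$$\mathbb E[\log J_k\mid\omega]\le d\log\frac Rr+\frac d2\log\frac\pi2+\frac d{2R^2}\,\mathbb E\big[\|x_{k+1}-x_0\|^2\mid\omega\big].$$
The right side is non-negative, so $\mathbb E[\mathbf 1_{\mathcal G}\log J_k]\le d\Lambda$.

Since $g_i$ is independent of $x_i$, we have $\mathbb E\operatorname{div}g_i(x_i)=\mathbb Ea_i$. Combining the last bound with (4) and (8) gives
$$\sum_{i\le k}\big(\beta\,\mathbb Ea_i+db(\nu b+2\sqrt q)\big)\ge-d\Lambda\qquad(k\le T).$$
Lemma B.1 and (3) now give
$$-\sum_{i=j}^Tw_i\mathbb Ea_i\le(j-1)\kappa B+B\big(\kappa\Lambda/b+\nu b+2\sqrt q\big).$$
Summing (7) from $j$ to $T$ finishes the proof. ∎

### B.4 Iteration complexity

**Proof of Corollaries 3.2 and 4.2.** In the deterministic first-order case, put $A=\nu=1$ and $V_k=N=q=0$, and read the inequalities on the event of Theorem 3.1. Otherwise read them in expectation.

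Let $\phi=F(\cdot,t_1)-m(t_1)$, and take $n<T$ with $n\kappa\le1/2$. For $k\le n$ we have $L(t_k)\le2L(t_1)$. Lemma 2.1 gives
$$\|\nabla F_k-\nabla\phi(x_k)\|\le L(t_k)\sqrt d\,n\kappa t_1 .$$
Apply the descent lemma to $\phi$, using $2\langle v,v'\rangle=\|v\|^2+\|v'\|^2-\|v-v'\|^2$, the bound $Ab\le1$, and (1). This gives
$$\phi(x_{k+1})\le\Big(1-\frac b{2Q}\Big)\phi(x_k)+bB(n\kappa)^2+L(t_1)\beta_k^2V_k .$$
Iterating, $\phi(x_{n+1})\le e^{-nb/(2Q)}G+2QB(n\kappa)^2+N$. Since $|\partial_tF|\le B/t_1$, we also have $F_{n+1}\le F(x_{n+1},t_1)+n\kappa B$. Theorem 3.1 or 4.1 with $j=n+1$ therefore gives
$$F_{T+1}-m(t_1)\le e^{-nb/(2Q)}G+2N+B\Big(2Q(n\kappa)^2+2n\kappa+\nu b+2\kappa+\frac{\kappa\Lambda}b+2\sqrt q\Big).\tag{9}$$
In the deterministic first-order case, (9) holds for every schedule in case (a).

For the ratio rule, Lemma 2.1 gives $f(x_{T+1})\le F_{T+1}+\gamma^TB$. In the deterministic first-order case, summing (5) from $T+1$ onward also gives $f(x_k)\le F_{T+1}+3\gamma^TB$ for all $k>T$.

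Let $c$ be a small absolute constant. Given $b$, choose:

- $n=\tilde O(Q/b)$ such that $e^{-nb/(2Q)}G\le c\epsilon B$;
- $\kappa=\tilde\Theta(\epsilon b/Q)$ such that $n\kappa\le c\epsilon$ and $\kappa\Lambda/b\le c\epsilon$;
- $T=\lceil\kappa^{-1}\log(1/(c\epsilon))\rceil=\tilde O(Q/(\epsilon b))$.

These choices are compatible because $\Lambda$ is logarithmic in $T$. Since $\epsilon\le1/Q$, we also have $Q(n\kappa)^2\le c^2\epsilon$.

It remains to ensure $\nu b\le c\epsilon$, $N\le c\epsilon B$ and $\sqrt q\le c\epsilon$. For the first-order oracle, $N/B=\tilde O(bQ\chi/\epsilon)$, so it suffices to take $1/b=\tilde\Theta(1/\epsilon+Q\chi/\epsilon^2)$. For the zeroth-order oracle, $N/B=\tilde O(bQ(d^2+d\chi)/\epsilon)$, so it suffices to take $1/b=\tilde\Theta(Q(d^2+d\chi)/\epsilon^2)$. In that case $T=\tilde O(b^{-2})$, so $q$ is small enough as well. These choices give Table 1. ∎

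## C Proofs for Section 5

We first show that the curvature at the origin can be prescribed almost freely below a convex range of levels. Write $\bar a(s)=\partial_x^2F(0,\sqrt s)$.

**Lemma C.1.** *Let $s_c>0$ and $0<\varrho\le1/2$. Let $\alpha:[0,\infty)\to\mathbb R$ be continuous, with $\alpha=1$ on $[s_c,\infty)$. There is an even function $f$, equal to a positive multiple of $x^2$ plus finitely many cosines, such that*
$$|\bar a(s)-\alpha(s)|\le\varrho\quad(s\ge0),\qquad|\partial_x^2F(x,\sqrt s)-1|\le\varrho\quad(x\in\mathbb R,\ s\ge s_c).$$

**Proof.** Changing $\alpha$ by at most $\varrho/2$, we may assume $\alpha=1$ on $[s_0,\infty)$ for some $s_0\in(0,s_c)$. Put $z_0=e^{-s_0/2}$ and
$$\mathcal K=\{z\in\mathbb C:|z|\le z_0\}\cup[z_0,1].$$
Define $h=0$ on the disc and $h(z)=\alpha(-2\log z)-1$ on the segment.

The set $\mathcal K$ is compact with connected complement, and $h$ is continuous on $\mathcal K$ and holomorphic in its interior. Mergelyan's theorem [17, Theorem 20.5] states that such a function is a uniform limit of polynomials. Choose a polynomial $\sum_jc_jz^j$ within
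$$\varrho'=\tfrac\varrho2\big(1-e^{-(s_c-s_0)/2}\big)$$
of $h$ on $\mathcal K$. By symmetry under conjugation, we may take the $c_j$ real. Cauchy's estimate gives $|c_j|\le\varrho'z_0^{-j}$. Set
$$f(x)=\frac{1+c_0}2x^2-\sum_{j\ge1}\frac{c_j}j\cos(\sqrt j\,x).$$
Then
$$\partial_x^2F(x,\sqrt s)=1+\sum_{j\ge0}c_je^{-js/2}\cos(\sqrt j\,x).$$
At $x=0$ this gives the first claim. For $s\ge s_c$, the sum is at most $\varrho'\sum_je^{-j(s_c-s_0)/2}=\varrho/2$ in absolute value. ∎

Such an $f$ satisfies A1(i) and has a bounded third derivative. For $t^2\ge s_c$, the function $F(\cdot,t)$ is even and convex, so $m(t)=F(0,t)$. The heat equation then gives
$$f(0)-m(t)=-\frac12\int_0^{t^2}\bar a(s)\,ds .\tag{10}$$

**Lemma C.2.** *Let $f$ be as in Lemma C.1. Let $s:[0,1]\to[0,\infty)$ be continuous, with $s(0)>s_c$ and*
$$\int_0^y\bar a(s(y'))\,dy'>0\qquad\text{for all }y\in(0,1].$$
*For real $T>1$, put $t_k^2=s((k-1)/T)$. For every $\beta\in(0,1/L_1]$ and every $x_1$, the iteration $x_{k+1}=x_k-\beta\,\partial_xF(x_k,t_k)$ satisfies $x_{\lfloor T\rfloor+1}\to0$ as $T\to\infty$.*

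**Proof.** Since $\partial_xF(0,t)=0$, we have $x_{k+1}=(1-\beta\tilde a_k)x_k$, where $\tilde a_k$ is the mean of $\partial_x^2F(\cdot,t_k)$ between $0$ and $x_k$. As $\beta\tilde a_k\le1$,
$$|x_{k+1}|\le e^{-\beta\tilde a_k}|x_k|,\qquad\tilde a_k\ge\bar a(t_k^2)-C|x_k|,\tag{11}$$
where $C=1+\sup|f'''|$.

Since $\bar a(s(0))\ge1/2$, there is $c>0$ with $\int_0^y\bar a(s(y'))\,dy'\ge3cy$ on $[0,1]$. Fix $n$ with $e^{-\beta n/2}|x_1|\le c/C$. For large $T$, the first $n$ steps have $t_k^2\ge s_c$, and hence $\tilde a_k\ge1/2$. So $|x_{n+1}|\le c/C$.

By uniform continuity, for large $T$ and all $n<k\le T$,
$$\sum_{i=n+1}^k\bar a(t_i^2)\ge T\int_0^{(k-n)/T}\bar a(s(y))\,dy-c(k-n)\ge2c(k-n).$$
Induction using (11) gives $|x_{k+1}|\le(c/C)\,e^{-\beta c(k-n)}$ for these $k$. ∎

**Proof of Theorem 5.1.** (i) Fix $y_0\in(0,1)$. The first $\lfloor y_0T\rfloor$ steps fall under case (a), with $\kappa=O(1/T)$. Apply (9) to them with $n=\lfloor\sqrt T\rfloor$ and $p=1/T$, so that $\Lambda=O(\log T)$. With probability tending to one, the value of $F$ after these steps is at most $m(t_1)+bB+o(1)$.

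Each later update of $x$ does not increase $F(\cdot,t_k)$. Each later update of $t$ increases $F$ by at most $dL_1(t_k^2-t_{k+1}^2)/2$. The remaining rise is thus at most $dL_1s(y_0)/2+o(1)$. Choose $y_0$ close to $1$.

(ii) Since $s$ is not convex, its distributional second derivative is not non-negative. So there is a smooth $\psi\ge0$, compactly supported in $(0,1)$, with $I=\int_0^1\psi's'\,dy>0$. For $K>0$, define
$$\alpha(s(y))=1+K\psi'(y),$$
and put $\alpha=1$ above $t_1^2$. Then $\alpha=1$ near $0$ and on $[s_c,\infty)$ for some $s_c<t_1^2$.

Take $f$ from Lemma C.1 with $\varrho=1/2$. Then $F(\cdot,t_1)$ is strongly convex and $f''(0)\ge1/2$. Moreover,
$$\int_0^y\bar a(s(y'))\,dy'\ge y/2+K\psi(y)>0,$$
so Lemma C.2 gives $x_{T+1}\to0$. Finally, $\int_0^{t_1^2}\alpha=t_1^2-KI$. By (10), $f(0)-m(t_1)\ge KI/2-3t_1^2/4$, which is at least $1$ for large $K$. ∎

**Proof of Theorem 5.2.** Put $s_c=t_c^2$, $s_1=t_1^2$ and $\ell=\log(s_1/s_c)$. Fix a small $\delta\in(0,\min\{1,s_c\})$. Let $\alpha_0$ equal $\delta$ on $[0,s_c-\delta]$, equal $1$ on $[s_c,\infty)$, and be linear in between. Let $\psi\ge0$ be continuous and supported in $[s_c-\delta,s_c]$, with integral $1$. Set
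$$\alpha(s)=\alpha_0(s)-\ell\,s\,\psi(s).$$
The integral $\int_s^{s_1}\alpha(v)\,dv/v$ equals $\log(s_1/s)$ for $s\ge s_c$. For $0<s<s_c$, it is at least $\int_s^{s_c}\alpha_0(v)\,dv/v$. It is therefore positive for all $s\in(0,s_1)$.

Take $s(y)=s_1e^{-\lambda y}$, with $\lambda$ chosen so that $s(1)=(s_c-\delta)/2$. The function $y^{-1}\int_0^y\alpha(s(y'))\,dy'$ is continuous and positive on $(0,1]$, and equals $1$ near $0$. So it has a positive lower bound. Apply Lemma C.1 with $\varrho$ smaller than this bound and than $\min\{\delta/2,\epsilon\}$. Then Lemma C.2 applies, and $\bar a\ge\delta/2$ on $[0,s_c-\delta]$.

(i) The schedule of $\mathrm{SLGH_r}$ is that of Lemma C.2 with $T=\lambda/\log\gamma^{-2}$. For $\gamma$ close to $1$, the iteration therefore reaches a level $t_k^2\le s_c-\delta$ with $C|x_k|\le\delta/4$. From then on, (11) gives a contraction by $e^{-\beta\delta/4}$ at each step, so $x_k\to0$. By (10),
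$$f(0)-m(t_c)\ge\frac{\ell(s_c-\delta)}2-\frac{\delta(s_c+1)}2-\frac{\varrho s_c}2 .$$
For small $\delta$, this is at least $\ell s_c/2-\epsilon=t_c^2\log(t_1/t_c)-\epsilon$.

(ii) Let $j$ be the last index with $t_j\ge t_c$. Since $F(\cdot,t_j)$ is convex, the double loop has $F_j=m(t_j)=m(t_c)+O(1-\gamma)$. Proposition 2.2 and Lemma 2.1 finish the proof. ∎
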